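# The learning curve of minimum-norm ReLU networks on smooth targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast the test error of a neural network decays with the sample size is a basic question of learning theory. Petrini, Cagnetta, Vanden-Eijnden and Wyart (2022) predicted that for the two-layer ReLU interpolant of least weight norm on the $d$-dimensional sphere, the squared test error saturates at $n^{-(d+3)/d}$, however smooth the target is. We prove this prediction in every dimension, up to logarithmic factors, for their Gaussian targets of smoothness $\nu>\frac{d+3}{2}+\frac13$. We also obtain this rate for fixed smooth targets. It cannot be derived from a constant-factor bound on the weight norm. The proof shows that near-optimal norm forces the neurons to spread out. For rougher targets and $d\ge3$, we attain the predicted rate at a typical test point, but determine the exponent of the squared test error only to within $1/d$.

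## 1 Introduction

This paper concerns the learning curve of a two-layer ReLU network, that is, the decay of its test error with the number $n$ of training points. In the lazy regime the hidden units barely move, and the network is a kernel method (Jacot et al., 2018). In the feature-learning regime they adapt to the data, which helps when the target has low-dimensional structure (Bach, 2017). Yet fully connected networks often do worse when they learn features (Geiger et al., 2020). Petrini et al. (2022) proposed the following model to explain why.

Let $x_1,\dots,x_n$ be drawn independently from the uniform distribution $\sigma$ on $\mathbb S^d\subset\mathbb R^{d+1}$, with noiseless labels $f^*(x_i)$. A network of arbitrary width is a finite signed measure $\gamma$ on $\mathbb S^d$, and it computes
$$T\gamma(x)=\int(\theta\cdot x)_+\,d\gamma(\theta).$$
After each neuron is rescaled optimally, half the squared norm of the weights equals the total variation $\|\gamma\|$. Feature learning with vanishing weight decay is therefore modeled by
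$$\hat f=T\hat\gamma,\qquad \hat\gamma\in\arg\min\{\|\gamma\| : T\gamma(x_i)=f^*(x_i),\ i\le n\}.\tag{1}$$

The target is an isotropic Gaussian field of smoothness $\nu>0$, independent of the inputs:
$$f^*=\sum_{k\text{ even}}\sqrt{v_k}\sum_l\xi_{kl}Y_{kl},\qquad v_k\asymp(1+k)^{-2\nu-d}.\tag{2}$$
Here the $Y_{kl}$ are orthonormal spherical harmonics and the $\xi_{kl}$ are independent standard normals. We exclude odd degrees because the odd part of $T\gamma$ is always linear. In our indexing of the dimension, Petrini et al. predicted
$$\mathbb E\|\hat f-f^*\|_2^2\approx n^{-\beta},\qquad \beta=\frac{\min\{2\nu,\ d+3\}}{d}.\tag{3}$$
The ceiling $d+3$ is the substance of their explanation, since kernel methods keep improving beyond it. They obtained (3) from an asymptotic calculation on the circle and a spectral-bias ansatz in higher dimensions, and supported it by experiments.

We prove that the ceiling exists and that it is attained. The results are as follows.

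- **Saturation.** For every $d\ge1$, every $\nu>\frac{d+3}2+\frac13$ and every choice of minimizer, (3) holds up to logarithms. Its lower bound holds for all $\nu$ (Theorem 8).
- **Fixed targets.** The rate $n^{-(d+3)/d}$ is attained for every sufficiently smooth even target, and no network with $n$ neurons does better (Corollary 6 and Theorem 7). The upper bound tolerates an excess norm of order $n^{-1/(2d)}$, and this order is sharp.
- **Rough targets.** For $d\ge3$ and all $\nu$, the rate in (3) is attained at a typical test point (Theorem 9).

We do not prove all of (3). For $\nu\le\frac{d+3}2+\frac13$, our upper bound on $\|\hat f-f^*\|_2^2$ holds in probability and loses a factor $n^{1/d}$.

Section 2 fixes notation and reviews earlier work. Section 3 states the results, and Section 4 lists open questions. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Throughout,
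$$s=\frac{d+3}2,\qquad h=n^{-1/d},\qquad L=\log n,$$
so that $h^{2s}=n^{-(d+3)/d}$. Constants $c,C>0$ depend only on $d$ and, in statements about (2), on $(v_k)$. We take $n$ large in terms of the same quantities. We write $A\lessapprox B$ for $A\le CL^CB$.

Norms $\|\cdot\|_p$ refer to $\sigma$, and $\|f\|_X^2=n^{-1}\sum_if(x_i)^2$. A function $u$ is identified with the measure $u\,d\sigma$. The even part of a measure $\mu$ is $\mu^e$. Note that $\|\mu^e\|\le\|\mu\|$ and that $T\mu-T\mu^e$ is linear. Geodesic distance is $\rho$, the open cap is $B(x,r)$, and $B^\pm(x,r)=B(x,r)\cup B(-x,r)$. We set $\operatorname{sgn}0=1$.

Let $f_k$ be the degree-$k$ component of $f$, and let $\|f\|_{H^a}^2=\sum_k(1+k)^{2a}\|f_k\|_2^2$. The operator $T$ multiplies degree $k$ by a number $t_k$, where $t_0>0$ and
$$|t_k|\asymp(1+k)^{-s}\quad\text{for even }k\tag{4}$$
(Bach, 2017, Appendix D). Hence every even $f\in H^s$ equals $Tu$ for a unique even $u=T^{-1}f$, and $\|u\|_{H^a}\asymp\|f\|_{H^{s+a}}$.

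Problem (1) is therefore almost surely feasible. By compactness and Carathéodory's theorem, it has a solution with at most $n$ atoms. In statements about (2), $\hat\gamma$ is any solution chosen measurably from the data.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $r\le1$, let $K_r$ be the self-adjoint averaging operator with kernel $k_r(\theta,\theta')\propto\chi(\rho(\theta,\theta')/r)$. The derivatives of $k_r$ of order $j$ are $O(r^{-d-j})$. Young's inequality and interpolation give, for each fixed $a\ge0$,
$$\|K_rv\|_{H^a}\le Cr^{-a}\|v\|_2,\quad \|k_r(\theta,\cdot)\|_{H^a}\le Cr^{-a-d/2},\quad \operatorname{Lip}(K_rv)\le Cr^{-1}\|v\|_\infty.\tag{5}$$
The Gegenbauer polynomials normalized by $P_k(1)=1$ satisfy $|P_k|\le1$ and $1-P_k(\cos\phi)\le k^2\phi^2/2$. Consequently,
$$\|v-K_rv\|_2\le Cr^a\|v\|_{H^a}\qquad(0\le a\le2).\tag{6}$$

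### 2.2 Related Works

Generalization bounds in terms of $\|\gamma\|$ are developed by Bach (2017). Combined with the optimistic rates of Srebro et al. (2010), they give squared error $\tilde O(1/n)$ for (1) on a smooth target. Under label noise, the minimax rate over a norm ball is $n^{-(d+3)/(2d+3)}$ up to logarithms (Parhi and Nowak, 2023; Yang and Zhou, 2023). Li et al. (2026) treat powers of the ReLU, and Joshi et al. (2024) analyze minimum-norm interpolation of noisy univariate data. We know of no earlier proof of the exponent $(d+3)/d$ for (1) when $d\ge2$.

The same exponent governs the approximation of zonoids by sums of segments (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). There the approximant is built with full knowledge of the target, whereas (1) sees only $n$ of its values. Our Theorem 7(i) uses the bump-function argument for cubature lower bounds (Hesse and Sloan, 2005). It is close to the bound of Bourgain et al. for the Euclidean ball, and to the saturation theorem of Mao and Xu (2025) for fixed, evenly spaced neurons.

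That single neurons control smooth test functions is the dual form of Bach's approximation theorem. Park et al. (2025) state it as a comparison of integral probability metrics, and Gerber et al. (2023) prove a version for halfspaces. We also use dual certificates for total-variation problems (Burger and Osher, 2004; Duval and Peyré, 2015) and local polynomial reproduction (Wendland, 2005). Our use of positivity to bound local mass parallels the regularity of positive cubature rules (Reimer, 2000).

## 3 The test error of minimum-norm interpolation

Section 3.1 explains why a norm bound is not enough, and Section 3.2 defines a finer norm. Section 3.3 derives the rate for fixed targets. Sections 3.4 and 3.5 treat Gaussian targets and lazy training.

### 3.1 Motivation

A network can hide a spike between the training points at little cost.

**Proposition 1.** *For every $\zeta>0$, there is an interpolating $\gamma$ with $\|\gamma\|\le\|\hat\gamma\|+\zeta$ and*
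$$\|T\gamma-f^*\|_2\ge c\,\zeta h^{s-1/2}.$$

Thus no argument that covers all interpolants within a constant factor of the minimum norm can beat $h^{2s-1}=n^{-(d+2)/d}$. We must show that $\hat\gamma$ spends almost none of its mass on spikes.

To do so, we exchange the roles of input and weight. If $f^*=Tu$, then $T\gamma(x)-f^*(x)$ is the discrepancy between the measures $\gamma$ and $u$ detected by one ReLU neuron with weight $x$. These discrepancies control all smooth statistics of the neurons.

**Proposition 2.** *For every finite signed measure $\mu$, every $g\in H^s$ and every $r\le1$,*
$$\Big|\int g\,d\mu^e\Big|\le C\|g\|_{H^s}\|T\mu\|_2,\qquad \|K_r\mu^e\|_2\le Cr^{-s}\|T\mu\|_2.$$

So the test error controls the signed mass of $\hat\gamma^e$ in small caps. Minimality will show that nearby neurons mostly share a sign, which gives control of the unsigned mass. That in turn bounds the test error, and the two inequalities can be solved together.

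### 3.2 Definition of the mixed norm

For $r\le1$, let $\mathcal Q_r$ be the Voronoi partition of a maximal $r/2$-separated subset of $\mathbb S^d$. Its cells have diameter at most $r$ and measure $\asymp r^d$. Define
$$N_r(\mu)=\inf_{\mu=\mu'+\mu''}\Big\{r^{(1-d)/2}\Big(\sum_{Q\in\mathcal Q_r}|\mu'|(Q)^2\Big)^{1/2}+\|\mu''\|\Big\}.$$
Always $N_r(\mu)\le\|\mu\|$. Spread-out measures have much smaller norm, since Cauchy–Schwarz gives
$$N_r(u)\le Cr^{1/2}\|u\|_2.\tag{7}$$

**Theorem 3.** *Fix $r\in[hL^2,1]$. With probability at least $1-n^{-4}$, every finite signed measure $\mu$ satisfies*
$$\|T\mu\|_2\le CL^3\big(\|T\mu\|_X+h^{s-1/2}N_r(\mu^e)\big).$$

We measure the effect of sign changes of $u$ at scale $R$ by
$$\eta_u(R)=\|u\|_1-\langle K_R\operatorname{sgn}u,\ u\rangle.$$
This vanishes if $u\ge0$. In general $0\le\eta_u(R)\le\|u-K_Ru\|_1$.

**Proposition 4.** *Let $u\in L^2$ be even, $R\le1$ and $r\le cR$. Suppose that $\|\gamma\|\le\|u\|_1+\zeta$ with $\zeta\ge0$, and put $E=\|T\gamma-Tu\|_2$. Then*
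$$N_r(\gamma^e-u)\le C\big\{\zeta+\eta_u(R)+r^{1/2}\|u\|_2+(R^{-s}+r^{1/2-s})E\big\}.$$

### 3.3 Convergence rate

Put $R_n=h^{1-1/(2s)}L^2$. Since $s\ge2$, we have $R_n\le h^{3/4}L^2$.

**Theorem 5.** *With probability at least $1-n^{-4}$, the following holds simultaneously for all even $u\in L^2$, all $\zeta\ge0$ and all $\gamma$ with $\|\gamma\|\le\|u\|_1+\zeta$:*
$$\|T\gamma-Tu\|_2\le CL^5\Big\{\|T\gamma-Tu\|_X+h^s\|u\|_2+h^{s-1/2}\big(\zeta+\eta_u(R_n)\big)\Big\}.$$

By Proposition 1, the coefficient of $\zeta$ is sharp up to logarithms. If $f^*=Tu$, then $u$ is feasible in (1), so every minimizer qualifies with $\zeta=0$. By (6),
$$\eta_u(R_n)\le CR_n^{2/3}\|u\|_{H^{2/3}}\lessapprox h^{1/2}\|u\|_{H^{2/3}},$$
which gives the following.

**Corollary 6.** *On the event of Theorem 5, for every even $f^*\in H^{s+2/3}$, every solution of (1) satisfies*
$$\|\hat f-f^*\|_2^2\lessapprox n^{-(d+3)/d}\,\|f^*\|_{H^{s+2/3}}^2.$$
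*If $T^{-1}f^*\ge0$, the space $H^{s+2/3}$ may be replaced by $H^s$.*

**Remark 1.** A minimizer of $\|T\gamma-Tu\|_X^2+\lambda\|\gamma\|$ has $\|\gamma\|\le\|u\|_1$ and squared training error at most $\lambda\|u\|_1$. So the same rate holds under weight decay $0<\lambda\le n^{-(d+3)/d}$.

Further smoothness does not improve the rate.

**Theorem 7.** *Let $f^*=Tu$, where $u\in L^2$ is even and nonzero.*

*(i) There is $c(u)>0$ such that every $\gamma$ with at most $n$ atoms satisfies $\|T\gamma-f^*\|_2^2\ge c(u)\,n^{-(d+3)/d}$.*

*(ii) Suppose that $u\ge u_0$ for a constant $u_0>0$. On an event of probability at least $1-n^{-4}$ that does not depend on $u$, every solution of (1) satisfies*
$$\int(f^*-\hat f)\,d\sigma\ge c\,u_0h^s/L.$$

Part (ii) includes positive constant targets and needs no bound on the number of neurons.

### 3.4 Learning curves for Gaussian targets

**Theorem 8 (Saturation).** *Let $d\ge1$, and let $f^*$ follow (2). For every $\nu>0$,*
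$$\mathbb E\|\hat f-f^*\|_2^2\ge c\,n^{-\beta}/L^2.$$
*If $\nu>s+\frac13$, then also*
$$\mathbb E\|\hat f-f^*\|_2^2\lessapprox n^{-\beta}=n^{-(d+3)/d}.$$

For the remaining values of $\nu$ we have a weaker statement.

**Theorem 9.** *Let $d\ge3$ and $\nu>0$, let $f^*$ follow (2), and let $x\sim\sigma$ be an independent test point. With probability tending to one,*
$$|\hat f(x)-f^*(x)|^2\lessapprox n^{-\beta}\qquad\text{and}\qquad\|\hat f-f^*\|_2^2\lessapprox n^{-\beta+1/d}.$$
*If $\nu\le s$, then also $|\hat f(x)-f^*(x)|^2\ge n^{-\beta}/L^2$ with probability tending to one.*

### 3.5 Comparison with lazy training

The neural tangent kernel and the random-feature kernel of this architecture have eigenvalues $\asymp(1+k)^{-2a}$ on even degrees and on degree one, and zero otherwise. The exponents are $a=(d+1)/2$ and $a=s$, respectively (Bietti and Mairal, 2019; Bach, 2017). The next bound is the doubling argument of Schaback (1999).

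**Proposition 10.** *Let $a\le b\le2a$, and let $f^*\in H^b$ be even. With probability at least $1-n^{-4}$, its kernel interpolant has squared test error at most $C(L/n)^{2b/d}\|f^*\|_{H^b}^2$.*

For a nonzero even $C^\infty$ target, the squared test errors compare as follows, up to logarithms.

| Predictor | Squared test error |
|---|---|
| Solution of (1) with at most $n$ neurons | exactly $n^{-(d+3)/d}$ |
| Neural tangent kernel | at most $n^{-(2d+2)/d}$ |
| Random-feature kernel | at most $n^{-(2d+6)/d}$ |

Feature learning thus loses a power of $n$ to random features for every $d$, and to the tangent kernel for every $d\ge2$.

## 4 Conclusions

The squared test error of minimum-norm two-layer ReLU interpolation saturates at $n^{-(d+3)/d}$ up to logarithms, as Petrini et al. predicted. Two questions remain. The first is the upper bound in (3) for $\nu\le s+\frac13$. By Theorem 3, it would follow from a suitable bound on the mixed norm of $\hat\gamma$, but our certificate is too coarse when signs change at fine scales. The second is whether the logarithms can be removed.

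## Appendix A. Proofs

### A.1 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Let $r=ch$. For small $c$, a volume count gives a point $z$ such that $B^\pm(z,r)$ contains no training point. Take a smooth even bump of fixed shape that equals $1$ on $B^\pm(z,\pi/8)$ and vanishes outside $B^\pm(z,\pi/4)$. Write it as $Tw$ with $\|w\|_1\le C$, and extend $Tw$ to $\mathbb R^{d+1}$ by positive homogeneity.

Let $A$ be the linear map that fixes $z$ and multiplies $z^\perp$ by $1/r$. Put
$$b(x)=Tw(Ax)=\int(A\theta\cdot x)_+\,w(\theta)\,d\sigma(\theta).$$
Normalizing the vectors $A\theta$ shows that $b=T\gamma_b$ with $\|\gamma_b\|\le C/r$. On the sphere, $b$ vanishes outside $B^\pm(z,r)$ and is at least $1$ on $B(z,cr)$. Hence $\|b\|_2\ge ch^{d/2}$.

Both measures $\hat\gamma\pm\zeta\gamma_b/\|\gamma_b\|$ interpolate. By the triangle inequality, one of them has error at least $c\zeta h^{1+d/2}=c\zeta h^{s-1/2}$. ∎

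*Proof of Proposition 2.* The harmonic expansion of $g$ converges uniformly because $s>d/2$. By Cauchy–Schwarz and (4),
$$\Big|\int g\,d\mu^e\Big|=\Big|\sum_{k\text{ even}}t_k^{-1}\langle g_k,(T\mu)_k\rangle\Big|\le C\|g\|_{H^s}\|T\mu\|_2.$$
For the second claim, take $g=K_rv$ with $\|v\|_2=1$ and use (5). ∎

### A.2 Proof of Theorem 3

We use the squared-loss case of Theorem 1 of Srebro et al. (2010).

**Lemma 11.** *Let $\mathcal G$ be a class of functions bounded in absolute value by $M$. With independent random signs $\epsilon_i$, put*
$$\mathfrak R_m=\sup_{z_1,\dots,z_m}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1m\sum_i\epsilon_ig(z_i)\Big|.$$
*With probability at least $1-p$ over independent $z_1,\dots,z_m\sim\sigma$, every $g\in\mathcal G$ satisfies*
$$\|g\|_2^2\le C\Big(\frac1m\sum_ig(z_i)^2+\mathfrak R_m^2\log^3m+\frac{M^2\log(1/p)}m\Big).$$

*Proof of Theorem 3.* Split the sample into halves $S_1$ and $S_2$. Put $m=|S_2|$ and $\delta=C_0(L/n)^{1/d}$ with $C_0$ large. For large $n$ we have $\delta\le r$. By Chernoff's bound and a union bound over a net, both of the following hold with probability at least $1-n^{-5}$:

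- (a) every cap of radius $\delta/4$ contains a point of $S_1$;
- (b) every cap of radius $\delta$ contains at most $CL$ sample points.

*Step 1: a local difference operator.* Under (a), each $x$ lies in the convex cone generated by $S_1\cap B(x,\delta)$. Otherwise, some $w$ would satisfy $w\cdot x>0\ge w\cdot z$ for all $z$ in this set. But $B(x,\delta)\cap\{z:w\cdot z>0\}$ contains a cap of radius $\delta/4$, contradicting (a).

Write $x=\sum_{z\in S_1\cap B(x,\delta)}c_z(x)z$, using the nonnegative coefficient vector of least Euclidean norm. Taking the inner product with $x$ gives $\sum_zc_z(x)\le1/\cos\delta\le2$. Define
$$Df(x)=f(x)-\sum_zc_z(x)f(z),$$
and let $\psi_\theta$ be the image of $x\mapsto(\theta\cdot x)_+$ under $D$. The operator $D$ annihilates linear functions, so $DT\mu=DT\mu^e$. If $|\theta\cdot x|>\delta$, the neuron is linear on $B(x,\delta)$. It follows that
$$|\psi_\theta(x)|\le5\delta\,\mathbf 1\{|\theta\cdot x|\le\delta\},\qquad|\psi_\theta(x)-\psi_{\theta'}(x)|\le3\rho(\theta,\theta').\tag{8}$$

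*Step 2: Rademacher complexity.* Let $\mathcal G=\{DT\mu:N_r(\mu)\le1\}$. Call a cell $Q\in\mathcal Q_r$ *active* for $x$ if it meets $\{\theta:|\theta\cdot x|\le\delta\}$. Active cells lie in the band $|\theta\cdot x|\le2r$, so there are at most $Cr^{1-d}$ of them. By (8) and Cauchy–Schwarz, $\mathcal G$ is bounded by $C\delta$.

Fix $z_1,\dots,z_m$. Let $m_Q$ count the points for which $Q$ is active, so that $\sum_Qm_Q\le Cmr^{1-d}$. Put
$$Z_Q=\sup_{\theta\in Q}\Big|\sum_i\epsilon_i\psi_\theta(z_i)\Big|.$$
Restricting $\theta$ to a $(\delta/n)$-net of $Q$ changes $Z_Q$ by at most $3\delta m_Q/n$. These nets have at most $n^C$ points in total, so Hoeffding's inequality gives
$$\mathbb EZ_Q^2\le C\delta^2m_QL,\qquad\mathbb E\max_QZ_Q\le C\delta\sqrt{mL}.$$
By the definition of $N_r$,
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ig(z_i)\Big|\le r^{(d-1)/2}\Big(\sum_Q\mathbb EZ_Q^2\Big)^{1/2}+\mathbb E\max_QZ_Q\le C\delta\sqrt{mL}.$$

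Condition on $S_1$ and apply Lemma 11 to $S_2$ with $p=n^{-5}$. By homogeneity, every $f=T\mu$ then satisfies
$$\|Df\|_2\le C\|Df\|_X+C\delta L^2n^{-1/2}N_r(\mu^e).\tag{9}$$

*Step 3: removing $D$.* At every $x$,
$$|f(x)-Df(x)|^2\le4\sum_{z\in S_1}f(z)^2\,\mathbf 1\{\rho(x,z)<\delta\}.$$
Integrating gives $\|f-Df\|_2^2\le CL\|f\|_X^2$. Averaging over the sample and using (b) gives the same bound for $\|f-Df\|_X^2$. Combining these with (9) and $\delta n^{-1/2}\le CLh^{s-1/2}$ completes the proof. ∎

### A.3 Proof of Proposition 4 and Theorem 5

*Proof of Proposition 4.* Put $\mu=\gamma^e$ and $g=K_R\operatorname{sgn}u$. Then $|g|\le1$, and $\|g\|_{H^s}\le CR^{-s}$ by (5). Proposition 2, applied to $\gamma-u$, gives
$$W:=\int(1-g)\,d\mu^++\int(1+g)\,d\mu^-=\|\mu\|-\int g\,d\mu\le\zeta+\eta_u(R)+CR^{-s}E.\tag{10}$$
Split $\mu=\mu_1+\mu_2$, where
$$\mu_1=\mu^+|_{\{g\ge1/2\}}-\mu^-|_{\{g\le-1/2\}}.$$
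Then $|\mu|=|\mu_1|+|\mu_2|$ and $\|\mu_2\|\le2W$.

Since $\operatorname{Lip}(g)\le C/R$ and $r\le cR$, no cap of radius $2r$ meets both $\{g\ge1/2\}$ and $\{g\le-1/2\}$. Hence $K_r|\mu_1|=|K_r\mu_1|$, and so
$$K_r|\mu|\le|K_r\mu|+2K_r|\mu_2|.$$
For $Q\in\mathcal Q_r$ we have $k_r\ge cr^{-d}$ on $Q\times Q$. Therefore
$$|\mu|(Q)\le C\int_QK_r|\mu|\,d\sigma\le a_Q+b_Q,$$
where $a_Q=C\int_Q|K_r\mu|\,d\sigma$ and $b_Q=2C\int_QK_r|\mu_2|\,d\sigma$. These satisfy
$$\sum_Qa_Q^2\le Cr^d\|K_r\mu\|_2^2,\qquad\sum_Qb_Q\le CW.$$

Dividing $\mu$ within each cell in the ratio $a_Q:b_Q$ shows that
$$N_r(\mu)\le Cr^{1/2}\|K_r\mu\|_2+CW.$$
Proposition 2 also gives $\|K_r\mu\|_2\le\|u\|_2+Cr^{-s}E$. The claim follows from (7) and (10). ∎

*Proof of Theorem 5.* Take $r=hL^3$ and $R=R_n$, so that $r\le cR$ and $R\le1$ for large $n$. Apply Theorem 3 to $\gamma-u$ and insert Proposition 4. With $E=\|T\gamma-Tu\|_2$, we obtain
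$$E\le CL^3\Big\{\|T\gamma-Tu\|_X+L^{3/2}h^s\|u\|_2+h^{s-1/2}\big(\zeta+\eta_u(R)\big)\Big\}+\kappa E,$$
where
$$\kappa=CL^3\big\{h^{s-1/2}R^{-s}+(h/r)^{s-1/2}\big\}=CL^3\big\{L^{-2s}+L^{-3(s-1/2)}\big\}\le C/L.$$
For large $n$ we have $\kappa\le1/2$, and the last term can be absorbed into the left side. ∎

### A.4 Proof of Theorem 7

*(i)* Let $r=\epsilon h$, and let $U$ be the union of the sets $B^\pm(\theta,2r)$ over the atoms $\theta$ of $\gamma$. Then $\sigma(U)\le C\epsilon^d$. The function $g=K_r(\mathbf 1_{U^c}\operatorname{sgn}u)$ vanishes on the support of $\gamma^e$. Moreover,
$$\langle g,u\rangle\ge\|u\|_1-\sigma(U)^{1/2}\|u\|_2-\|u-K_ru\|_1\ge\tfrac12\|u\|_1$$
once $\epsilon$ is small enough in terms of $u$. Proposition 2 and (5) now give $\frac12\|u\|_1\le Cr^{-s}\|T\gamma-f^*\|_2$.

*(ii)* We construct an interpolant with less mass than $u$. Let $U=\bigcup_iB^\pm(x_i,2r)$, where $r=ch$ is small enough that $\sigma(U)\le1/2$. Put $F=T^{-1}K_r\mathbf 1_{U^c}$. Then $TF$ vanishes on the sample, and $t_0\int F\,d\sigma\ge1/2$. We claim that, with probability at least $1-n^{-4}$,
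$$\|F\|_\infty\le CLh^{-s}.\tag{11}$$

Fix $\theta$, and let $q$ be $T^{-1}$ applied to the even part of $k_r(\theta,\cdot)$. Then $F(\theta)=\int_{U^c}q\,d\sigma$, and $\|q\|_2\le Cr^{-s-d/2}$ by (5). Let $a(x)=\int_{B^\pm(x,2r)}|q|\,d\sigma$. By Cauchy–Schwarz and Fubini,
$$\|a\|_\infty\le Cr^{-s},\qquad\|a\|_2^2\le Cr^{2d}\|q\|_2^2\le Cr^{d-2s}.$$

Replacing $x_i$ by $x_i'$ changes $F(\theta)$ by at most $a(x_i)+a(x_i')$. The Doob martingale of $F(\theta)$ thus has increments at most $Cr^{-s}$ and total conditional variance at most $Cnr^{d-2s}\le Cr^{-2s}$. By rotation invariance, $|\mathbb EF(\theta)|\le1/t_0$. Bernstein's inequality for martingales gives
$$\mathbb P\big(|F(\theta)|>1/t_0+\tau r^{-s}\big)\le2e^{-c\tau}\qquad(\tau\ge1).$$
By (5) and Sobolev embedding, $\operatorname{Lip}(F)\le n^C$. A union bound over a net of polynomial size proves (11).

The function $\tilde u=u-u_0F/\|F\|_\infty$ is nonnegative and feasible in (1). Hence
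$$\int\hat f\,d\sigma\le t_0\|\hat\gamma\|\le t_0\int\tilde u\,d\sigma\le\int f^*\,d\sigma-\frac{u_0}{2\|F\|_\infty},$$
and (11) finishes the proof. ∎

### A.5 Proof of Theorem 8

**Lemma 12.** *Let $f^*$ follow (2), and let $r\le1/2$. If $B^\pm(x,2r)$ contains no training point, then the conditional variance of $f^*(x)$ given the data is at least $cr^{2\nu}$.*

*Proof.* Let $b=\chi(\rho(\cdot,x)/r)+\chi(\rho(\cdot,-x)/r)$. Then $\|b\|_{H^{\nu+d/2}}\le Cr^{-\nu}$ by (5). For any functional $\ell(f)=f(x)-\sum_ia_if(x_i)$, Cauchy–Schwarz gives
$$1=\ell(b)^2\le\Big(\sum_{k\text{ even}}\frac{\|b_k\|_2^2}{v_k}\Big)\operatorname{Var}\ell(f^*)\le Cr^{-2\nu}\operatorname{Var}\ell(f^*).$$
The conditional variance is the minimum of $\operatorname{Var}\ell(f^*)$ over $(a_i)$. ∎

**Lemma 13.** *If $f^*$ follows (2) with $\nu>s+\frac13$, then $u=T^{-1}f^*$ satisfies $\mathbb E\,\eta_u(R_n)^2\lessapprox h$.*

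*Proof.* The Gaussian field $u$ has covariance $\sum_{k\text{ even}}w_kP_k(\theta\cdot\theta')$, where $w_k\asymp(1+k)^{-2(\nu-s)-1}$. Thus
$$\mathbb E|u(\theta)-u(\theta')|^2\le C_\alpha\,\rho(\theta,\theta')^{2\alpha}\qquad\text{for every }\alpha<\min(\nu-s,1).$$
By Kolmogorov's criterion, $u$ is Hölder continuous of some order above $1/3$, and its Hölder norm has all moments.

Write $R=R_n$, $t=R^{1/3}$ and $\omega=\sup_{\rho(\theta,\theta')\le2R}|u(\theta)-u(\theta')|$. By Markov's inequality, $\mathbb P(\omega>t)\le Ch^2$. We have
$$\eta_u(R)=2\iint k_R(\theta,\theta')\,|u(\theta)|\,\mathbf 1\{\operatorname{sgn}u(\theta)\ne\operatorname{sgn}u(\theta')\}\,d\sigma\,d\sigma\le2\omega\,\sigma\{|u|\le\omega\},$$
and also $\eta_u(R)\le2\|u\|_1$. Using the latter bound and Cauchy–Schwarz on the event $\{\omega>t\}$,
$$\mathbb E\,\eta_u(R)^2\le4t^2\iint\mathbb P\big(|u(\theta)|\le t,\ |u(\theta')|\le t\big)\,d\sigma\,d\sigma+Ch.$$

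The variables $u(\theta)+u(\theta')$ and $u(\theta)-u(\theta')$ are independent Gaussians. Their variances are at least $4w_0$ and $2w_2(1-P_2(\theta\cdot\theta'))\ge c\sin^2\rho(\theta,\theta')$, respectively. The integrand is therefore at most $Ct\min\{1,t/\sin\rho(\theta,\theta')\}$, and its integral is at most $Ct^2\log(e/t)$ for every $d\ge1$. Finally, $t^4=R^{4/3}\lessapprox h$. ∎

*Proof of Theorem 8.* Suppose that $\nu>s+\frac13$. On the event of Theorem 5, which depends only on the inputs,
$$\|\hat f-f^*\|_2^2\lessapprox h^{2s}\|u\|_2^2+h^{2s-1}\eta_u(R_n)^2.$$
By Lemma 13, the right side has expectation $\lessapprox h^{2s}$. Off this event we use $\|\hat f-f^*\|_\infty\le2\|u\|_1$, which contributes at most $Cn^{-4}\le Ch^{2s}$. This proves the upper bound.

For the lower bound, first let $\nu>s$. Then $u$ is continuous, and its constant component is a nondegenerate Gaussian independent of the rest. So $\min u\ge1$ with positive probability, and Theorem 7(ii) gives expected squared error at least $ch^{2s}/L^2$.

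Now let $\nu\le s$. For $r=ch$ with $c$ small, the set $B^\pm(x,2r)$ contains no training point with probability at least $1/2$. Lemma 12 gives expected squared error at least $ch^{2\nu}$. ∎

### A.6 Proof of Theorem 9

Put $M=h^{-(s-\nu)_+}$, so that $Mh^s=n^{-\beta/2}$.

*Step 1: the norm of the interpolant.* Write $f^*=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ collects the degrees up to $1/h$. From (2), $\mathbb E\|f_{\rm lo}\|_{H^s}^2\lessapprox M^2$.

The part of $f_{\rm hi}$ with degrees in $(2^{j-1},2^j]$ has pointwise variance at most $C2^{-2j\nu}$. By Bernstein's inequality for polynomials, its supremum norm is at most twice its maximum over a net of $C2^{jd}$ points. Summing the Gaussian maximal bounds over $j$ gives $\mathbb E\|f_{\rm hi}\|_\infty\lessapprox h^\nu$.

Let $r_i=\min\{h,\frac14\min_{l\ne i}\rho(x_i,\pm x_l)\}$, and let $b_i$ be the bump from Lemma 12 with center $x_i$ and scale $r_i$. The $b_i$ are nonzero on disjoint sets, so
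$$F=f_{\rm lo}+\sum_if_{\rm hi}(x_i)\,b_i$$
is even and interpolates the data.

For $j\ge0$, let $I_j=\{i:2^{-j-1}h<r_i\le2^{-j}h\}$. Then $\mathbb E|I_j|\le Cn2^{-jd}$. In particular, with probability tending to one, $I_j$ is empty for all $j>L$. For even integers $a\ge0$, disjointness gives
$$\Big\|\sum_{i\in I_j}f_{\rm hi}(x_i)\,b_i\Big\|_{H^a}\le C\|f_{\rm hi}\|_\infty|I_j|^{1/2}(2^{-j}h)^{d/2-a},$$
and interpolation extends this to $a=s$. Since $d\ge3$,
$$\mathbb E\big[|I_j|^{1/2}\big](2^{-j}h)^{-3/2}\le C2^{-j(d-3)/2}h^{-s}\le Ch^{-s}.$$
By Markov's inequality, $\|\hat\gamma\|\le C\|F\|_{H^s}\lessapprox M$ with probability tending to one.

*Step 2: the squared test error.* Apply Theorem 3 to $\mu=\hat\gamma-T^{-1}f_{\rm lo}$. With probability tending to one, $N_r(\mu^e)\le\|\mu\|\lessapprox M$ and $\|T\mu\|_X\le\|f_{\rm hi}\|_\infty\lessapprox h^\nu$. Thus
$$\|\hat f-f^*\|_2\lessapprox h^\nu+Mh^{s-1/2},$$
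which is the second claim.

*Step 3: a typical test point.* We use three published facts.

- For every probability measure $\tau$ on $\mathbb S^d$, there is one with at most $m$ atoms whose integrals of $|\theta\cdot x|$ differ from those of $\tau$ by at most $Cm^{-s/d}$, uniformly in $x$ (Matoušek, 1996; Siegel, 2023).
- Two-layer ReLU networks with $O(m)$ units in fixed dimension have pseudo-dimension $O(m\log m)$ (Bartlett et al., 2019).
- For a set class of VC dimension $V$, with probability at least $1-1/n$, every set that misses the sample has measure at most $CVL/n$ (Haussler and Welzl, 1987).

Take $m=\lfloor n/L^3\rfloor$. Apply the first fact to $\hat\gamma^+$ and $\hat\gamma^-$, and use $z_+=(|z|+z)/2$. This gives a network $f$ with at most $4m+2$ units such that
$$\|f-\hat f\|_\infty\le t:=C\|\hat\gamma\|m^{-s/d}\lessapprox Mh^s.$$
The set $\{|f-f^*|>t\}$ misses the sample. Conditionally on $f^*$, the sets of this form have VC dimension $O(m\log m)$ as $f$ and $t$ vary. Hence, with probability tending to one,
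$$\sigma\{|\hat f-f^*|>2t\}\le CmL^2/n\le C/L.$$
This is the first claim.

*Step 4: the lower bound.* Let $\nu\le s$ and $r=hL^{-1/(2\nu)}$. With probability tending to one, $B^\pm(x,2r)$ contains no training point. By Lemma 12, $f^*(x)$ is then conditionally Gaussian with standard deviation at least $ch^\nu L^{-1/2}$. It lies within $h^\nu/L$ of $\hat f(x)$ with conditional probability at most $CL^{-1/2}$. ∎

### A.7 Proof of Proposition 10

Work on event (a) of Section A.2. For $a>d/2$, a function $e\in H^a$ that vanishes on a $\delta$-net satisfies $\|e\|_2\le C\delta^a\|e\|_{H^a}$ (Narcowich et al., 2007). Apply this to the interpolation error $e$. Interpolating between the two norms gives $\|e\|_{H^{2a-b}}\le C\delta^{b-a}\|e\|_{H^a}$.

The error is orthogonal to the interpolant in the reproducing kernel Hilbert space, whose norm is equivalent to that of $H^a$. Therefore
$$\|e\|_{H^a}^2\le C\|e\|_{H^{2a-b}}\|f^*\|_{H^b}.$$
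Together these bounds give $\|e\|_2\le C\delta^b\|f^*\|_{H^b}$. ∎
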